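# GAUSSIAN EDGE TARGETS LOCALIZE TOTAL-VARIATION LAYERS ON BOUNDED-DEGREE GRAPHS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A graph-coupled layer is defined by a global minimization but evaluated by local message passing. We show that the cycle component of its edge targets can change the required depth exponentially. We consider vector-valued total variation (TV) and the learned radial potentials of LEGO, with bounded degree, width, slope, and curvature. Add independent Gaussian noise of any fixed positive variance to arbitrary targets. Then, on every such graph and for all anchors, the sizes of fused clusters have exponential tails. No weak-coupling condition is needed. As a consequence, a clusterwise solver evaluates the perturbed layer on $n$ nodes to root-mean-square error $\varepsilon$ in $O(\log^2(1/\varepsilon))$ rounds and $n\,\mathrm{polylog}(1/\varepsilon)$ operations. If the cycle component of the same noise is removed, there are degree-five TV instances with a giant fused cluster on which every local rule needs $\Omega(1/\varepsilon)$ rounds. Our constants are independent of graph size. They are polynomial in the inverse noise level on graphs of polynomial growth, and on all graphs when the anchors carry noise at least as large as the coupling. In general, our bound on them is exponential.

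## 1 INTRODUCTION

The network lasso (Hallac et al., 2015) and Elastic GNNs (Liu et al., 2021) compute node representations by minimizing a nonsmooth graph energy. LEGO (Anonymous, 2027) centers each edge penalty at a learned target and splits the targets into integrable and cycle components. That paper leaves two questions open. Its error bound contains a truncation term with no rate, so the depth needed by the exact layer is unknown. It also shows that cycle components reach the output, but does not determine their effect at large scales.

These questions are connected. A TV penalty can fuse a long region into one rigid body, whose position depends on data throughout the region. Accelerated primal-dual methods reach error $\varepsilon$ in $O(1/\varepsilon)$ rounds (Chambolle and Pock, 2011). The closest exponential locality theorems assume smooth costs (Rebeschini and Tatikonda, 2015), uniformly nondegenerate constraints (Shin et al., 2021), or interactions that are weak relative to the disorder (Gamarnik et al., 2009). Strongly coupled TV satisfies none of these assumptions in general.

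We work with bounded degrees and radial potentials of bounded slope and curvature. We make three contributions:

- We prove that Gaussian target noise of any positive variance gives fused clusters exponential size tails, at every coupling strength and feature width. Each output is then determined to accuracy $\varepsilon$ by a ball of radius $O(\log(n/\varepsilon))$, with high probability.
- We evaluate the perturbed layer to root-mean-square error $\varepsilon$ in $O(\log^2(1/\varepsilon))$ rounds and $n\,\mathrm{polylog}(1/\varepsilon)$ operations.
- We show that these conclusions can fail when the cycle component of the noise is projected out. The required depth is then $\Omega(1/\varepsilon)$, even with noisy anchors.

## 2 METHODOLOGY

### 2.1 The Layer and Standing Assumptions

Let $G=(V,E)$ be a finite simple graph with $n$ nodes and incidence operator $(KU)_e=U_i-U_j$ for $e=(i,j)$. Node and edge fields have rows in $\mathbb R^d$. We write $|\cdot|$ for the Euclidean norm of a row, $\|\cdot\|$ for the Frobenius norm of a field, and $\mathcal B_r(v)$ for a graph ball. Given anchors $Z$ and targets $M=(\mu_e)$, the exact LEGO output $U^\star=P_M(Z)$ minimizes

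$$\Phi(U)=\tfrac12\|U-Z\|^2+\sum_e\varphi_e\big((KU)_e-\mu_e\big),\qquad \varphi_e(x)=\alpha w_e\,g(|x|). \tag{1}$$

**Assumption 1.** All degrees are at most $\Delta$, where $\Delta\ge2$. Each slope $\psi_e=\alpha w_e g'$ is $C^1$ on $[0,\infty)$, with $0<\psi_e\le b$ and $0\le\psi_e'\le\beta$.

This covers TV, with $b=\alpha\max_e w_e$ and $\beta=0$, and LEGO's sigmoid-mixture potentials. The optimality conditions are

$$U^\star=Z-K^\top Y,\qquad Y_e\in\partial\varphi_e(s_e),\qquad s=KU^\star-M. \tag{2}$$

An edge is *fused* if $s_e=0$. The fused edges form a set $\mathbf F$, and the components of $(V,\mathbf F)$ are the *fused clusters*.

Let $\Pi_{\mathcal I}$ be the orthogonal projection onto the integrable fields $\operatorname{Im}K$. The cycle component of $M$ is $M-\Pi_{\mathcal I}M$. Substitution in (1) gives LEGO's translation identity

$$P_{KB}(Z)=B+P_0(Z-B). \tag{3}$$

### 2.2 Perturbed Targets

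Fix arbitrary fields $\bar Z,\bar M$, and let $\zeta,\zeta'$ have independent standard Gaussian entries. We study

$$M=\bar M+\sigma\zeta,\qquad Z=\bar Z+\tau\zeta',\qquad \sigma>0,\quad\tau\ge0. \tag{4}$$

Anchor noise is optional. Target noise changes the output by at most $\Delta b\sigma\sqrt d$ in mean square per node (Appendix A.1). Our constants depend on

$$L=2\left\lceil\frac{b^2}{\tau^2+\sigma^2/(2\Delta)}\right\rceil-1,\qquad N_L=\max_v|\mathcal B_L(v)|,\qquad \chi=2d\Delta(1+\beta)\Big(1+\frac b\sigma\Big)N_L. \tag{5}$$

We write $\mathrm{poly}(\chi)$ for a quantity at most $\chi^C$, with $C$ an absolute constant. Since $N_L\le\Delta^{L+1}$, the parameter $\chi$ is bounded independently of $n$. It is polynomial in $b/\sigma$ on any family of polynomial volume growth. If $\tau\ge b$, then $L=1$, and $\chi$ is polynomial in $d,\Delta,\beta,b/\sigma$ on every graph.

### 2.3 Finite Clusterwise Computation

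Fix a threshold $\rho>0$, and put $\lambda=\beta+4b/\rho$ and $\Lambda=2\Delta\lambda$. Start from $U=Z$. At each iteration, compute $x_e=(KU)_e-\mu_e$ and $A=\{e:|x_e|<\rho/2\}$. Replace $U$ by an approximate minimizer of

$$\begin{aligned}\mathcal M_U(U')={}&\tfrac12\|U'-Z\|^2+\tfrac\Lambda2\|U'-U\|^2+\sum_{e\in A}\varphi_e\big((KU')_e-\mu_e\big)\\&+\sum_{e\notin A}\Big[\varphi_e(x_e)+\big\langle\nabla\varphi_e(x_e),(K(U'-U))_e\big\rangle\Big].\end{aligned} \tag{6}$$

This problem separates over the components of $(V,A)$. A component with at most $k$ nodes gathers its data and solves its problem to distance $\varepsilon' b$. A larger component runs $T$ proximal-gradient steps on its dual. Appendix A.7 sets the parameters.

In one *round*, nodes exchange messages with their neighbors. Nodes have distinct identifiers and know the parameters. An *operation* is a real arithmetic operation or an evaluation of $g$, $g'$, or an edge proximal map.

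## 3 TARGET GEOMETRY AND REQUIRED DEPTH

### 3.1 Fused Clusters Are Small

**Theorem 1** (Small clusters at every coupling strength)**.** *Under Assumption 1 and (4), there is $\xi=\mathrm{poly}(\chi)$ with the following property. Call an edge loose if $|s_e|>\sigma/\xi$. For every node $v$ and integer $k\ge1$, the following event has probability at least $1-3\exp(-k/\xi)$:*

$$\text{every subtree of $G$ that contains $v$ and has $k'\ge k$ edges has at least $k'/\xi$ loose edges.} \tag{7}$$

*In particular, the fused cluster of $v$ has more than $k$ nodes with probability at most $3\exp(-k/\xi)$.*

The proof computes the joint density of residuals and edge forces. Almost surely $\mathbf F$ is a forest, and the Jacobian rewards splitting a tree by at least the ratio of the numbers of ways to choose roots. After roots are chosen at random, a walk toward the root therefore has a uniformly positive chance of ending within the next $L$ steps. Moving roots converts arbitrary fused paths into such walks, which avoids a union bound over all paths of $G$. Appendices A.2–A.5 give the argument.

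### 3.2 Decay of Influence

**Theorem 2** (Locality under arbitrary outside changes)**.** *Under Assumption 1 and (4), there is $\xi_1=\mathrm{poly}(\chi)$ such that, for every $v$ and integer $r\ge1$, the following holds with probability at least $1-3\exp(-r/\xi_1)$. Let $\widetilde U$ be the output of any instance that satisfies Assumption 1 and has the same ball $\mathcal B_r(v)$, including its anchors, targets, and potentials. Then*

$$|\widetilde U_v-U_v^\star|\le3\Delta b\,|\mathcal B_r(v)|^{1/2}\exp(-r/\xi_1). \tag{8}$$

*For $d=1$, the factor $|\mathcal B_r(v)|^{1/2}$ can be omitted.*

The graph and data outside the ball may be chosen after seeing the noise. For fixed parameters, radius $O(\log(n/\varepsilon))$ gives accuracy $\varepsilon$ on every graph. Radius $O(\log(1/\varepsilon))$ suffices, with probability $1-\varepsilon$, when $d=1$ or the growth is polynomial.

### 3.3 Error of the Finite Computation

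**Theorem 3** (Polylogarithmic depth and nearly linear work)**.** *Under Assumption 1 and (4), let $0<\varepsilon<1/2$. With suitable parameters, the computation in Section 2.3 uses $\mathrm{poly}(\chi)\log^2(1/\varepsilon)$ rounds and $\mathrm{poly}(\chi\log(1/\varepsilon))$ operations per node. Its output satisfies*

$$\frac1n\,\mathbb E\|\widehat U-U^\star\|^2\le\varepsilon^2b^2. \tag{9}$$

Replace $\varepsilon$ by $\varepsilon/n$ and apply Markov's inequality. For fixed $\chi$, all nodes then have error at most $\varepsilon b$ with probability at least $1-1/n$, after $n\,\mathrm{polylog}(n/\varepsilon)$ operations.

### 3.4 Removing the Cycle Component

We now apply LEGO's cycle-removal intervention to the noise.

**Theorem 4** (Lower bound for integrable targets)**.** *For every $d$ there is $w\ge1$ with the following property. Let $r\ge1$ be an integer and $\sigma,\tau\in[0,1]$. There are arbitrarily large graphs of maximum degree five, with TV potentials, $\alpha=1$, and weights in $\{1,w\}$, and three anchor means $\bar Z^0,\bar Z^1,\bar Z^2$, such that the instances*

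$$Z=\bar Z^i+\tau\zeta',\qquad M=\Pi_{\mathcal I}(\sigma\zeta)$$

*satisfy both statements below.*

*(a) With probability at least $0.9$, each has a fused cluster with at least $0.8n$ nodes.*

*(b) Suppose a rule computes $\widehat U_v$ from the anchors and targets in $\mathcal B_r(v)$. It may be randomized and may know the whole weighted graph. For one of the three means,*

$$\frac1n\sum_v\mathbb E|\widehat U_v-U^\star_v|\ge\frac1{300r}. \tag{10}$$

For $\sigma>0$, restoring the cycle component puts these same instances under Theorem 3, with constants independent of $r$ and $n$. The required depth falls from $\Omega(1/\varepsilon)$ to $O(\log^2(1/\varepsilon))$.

## 4 DISCUSSION AND CONCLUSION

Integrable targets only translate node coordinates, so they leave room for long rigid regions. Under Assumption 1, Gaussian targets with their cycle component break these regions into small trees. This holds however strong the coupling is. The means in (4) are arbitrary, so they may be produced by a trained network. With fresh noise and weights satisfying Assumption 1, the results apply to each layer conditionally on its input. Appendix C states what remains open.

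## A THEORETICAL ANALYSIS

Appendices A.2 and A.3 derive an edge-deletion inequality for the fused forest. Appendices A.4 and A.5 turn it into Theorem 1. The remaining three subsections prove Theorems 2–4.

### A.1 Notation and Standard Facts

Graph matrices act identically on the $d$ channels. Put $Q=KK^\top$ and $a_e=\psi_e(0)$. Then $Q_{ee}=2$, each column of $Q$ has absolute sum at most $2\Delta$, and $0\preceq Q\preceq2\Delta I$. By (2), $|Y_e|\le b$ and $|U_i^\star-Z_i|\le\Delta b$.

If $|x|\ge\rho/2$ and $y'\in\partial\varphi_e(x')$, then

$$|y'-\nabla\varphi_e(x)|\le\lambda|x'-x|,\qquad\lambda=\beta+4b/\rho. \tag{11}$$

For $x'\ne0$, this follows from $\big|x'/|x'|-x/|x|\big|\le2|x'-x|/|x|$. For $x'=0$, the left side is at most $2b$.

Suppose the targets change by $\delta M$ at fixed anchors. Equation (2) and monotonicity of subgradients give

$$\|\delta U\|^2=-\langle\delta s+\delta M,\delta Y\rangle\le2b\sum_e|\delta\mu_e|.$$

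This proves the mean-square bound in Section 2.2.

In Appendices A.2–A.5 we divide all fields by $\sigma$. Thus $\sigma=1$, while $b$ and $\tau$ stand for the former $b/\sigma$ and $\tau/\sigma$. The quantities $\beta,L,\chi$ are unchanged. Put $\hat b=\max\{1,b\}$. The field $h=KZ-M$ is Gaussian with covariance $\Sigma=I+\tau^2Q$, and we denote its density by $q$.

### A.2 The Law of Residuals and Forces

We use the coordinates $t_e=s_e+Y_e$ of Minty (1962). If $|t_e|\le a_e$, then $s_e=0$ and $Y_e=t_e$. Otherwise there are a unique $r>0$ and a unique unit vector $u$ with

$$t_e=(r+\psi_e(r))u,\qquad s_e=ru,\qquad Y_e=\psi_e(r)u. \tag{12}$$

Conditions (2) are equivalent to $h=\Psi(t)$, where $\Psi(t)=s(t)+QY(t)$. The map $\Psi$ is Lipschitz and surjective. It is $C^1$ outside the null set on which some $|t_e|=a_e$. Let $\mathcal J=|\det D\Psi|$.

**Lemma 1** (Density and edge Jacobian)**.** *Almost surely $t$ is unique and $\mathbf F$ is a forest. The density of $t$ is $q(\Psi(t))\mathcal J(t)$.*

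*Fix an edge $e$ and all other coordinates, whose fused edges form a forest $F'$. For $|t_e|<a_e$, the Jacobian is a constant $\mathcal J_{\rm fus}$. For $|t_e|>a_e$, write $\mathcal J\,dt_e=j(r,u)\,dr\,du$, where $du$ is surface measure (counting measure if $d=1$). Then*

$$j(r,u)\le(1+2\beta)\,j(r',u)\qquad(r\le r'). \tag{13}$$

*If $e$ joins distinct trees of $F'$ with $n_1$ and $n_2$ nodes, then*

$$a_e^{d-1}\mathcal J_{\rm fus}\le\Big(\frac1{n_1}+\frac1{n_2}\Big)j(r,u). \tag{14}$$

*Proof.* If the edges with $|t_f|<a_f$ contain a cycle, adding a small circulation leaves $\Psi$ unchanged, so $\mathcal J=0$. By the area formula, these points and the exceptional null set have a null image.

The map $\Psi$ is injective on the remaining points. Indeed, uniqueness of the minimizer shows that two preimages of $h$ share $s$ and $K^\top Y$. Their forces differ by a circulation supported on the fused forest, and such a circulation vanishes. The area formula now gives the density.

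Let $S$ be block diagonal with blocks $S_f=Ds_f$. Then $D\Psi=S+Q(I-S)$. We have $S_f=0$ on fused edges and $0\prec S_f\preceq I$ elsewhere. Temporarily replace $S_f$ by $\epsilon I$ for $f\in F'$. With $K_f$ the block row of $f$, put

$$H=I+\sum_{f\ne e}K_f^\top(S_f^{-1}-I)K_f,\qquad R=K_eH^{-1}K_e^\top,\qquad\mathcal J_0=\det H\prod_{f\ne e}\det S_f.$$

Two applications of $\det(I+XY)=\det(I+YX)$ give

$$\det\big(S+Q(I-S)\big)=\mathcal J_0\det\big(S_e+R(I-S_e)\big). \tag{15}$$

This holds first for invertible $S_e$, and then for $S_e=0$ by continuity.

Let $\epsilon\downarrow0$. The factor $\mathcal J_0$ converges, because it is the left side of (15) at $S_e=I$. The matrix $R$ decreases to a limit with $0\preceq R\preceq2I$. Moreover,

$$H\succeq I+(\epsilon^{-1}-1)K_{F'}^\top K_{F'},$$

and the inverse of the right side converges to averaging over the trees of $F'$. If $e$ joins distinct trees, the limit therefore satisfies $R\preceq(1/n_1+1/n_2)I$.

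Equation (15) gives $\mathcal J_{\rm fus}=\mathcal J_0\det R$. For an unfused edge, take an orthonormal basis with first vector $u$, and abbreviate $\psi=\psi_e(r)$. Then

$$S_e=\operatorname{diag}\Big(\frac1{1+\psi'},\frac r{r+\psi},\dots,\frac r{r+\psi}\Big),\qquad dt_e=(1+\psi')(r+\psi)^{d-1}dr\,du.$$

Expanding (15) in principal minors yields

$$j(r,u)=\mathcal J_0\sum_{I\subseteq\{2,\dots,d\}}r^{d-1-|I|}\psi^{|I|}\big(\det R_I+\psi'\det R_{I\cup\{1\}}\big).$$

Fischer's inequality gives $0\le\det R_{I\cup\{1\}}\le R_{11}\det R_I$. Dropping the $\psi'$ terms thus loses at most a factor $1+2\beta$ and leaves a nondecreasing function of $r$. This proves (13). Keeping only the term $\psi^{d-1}\det R_{\{2,\dots,d\}}$ proves (14). □

### A.3 Deleting an Edge From a Fused Path

For a forest $F\subseteq E$, let $\pi(F)$ be the product of the numbers of nodes in its trees. Define

$$\omega(F)=\mathbb P(\mathbf F=F)/\pi(F).$$

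Set $\delta=1/(4\Delta\hat b)$ and $c_0=4\Delta\hat b\beta+2\hat b+1$.

**Lemma 2** (Opening an almost saturated edge)**.** *For every forest $F$ and $e\in F$,*

$$\mathbb P\big(\mathbf F=F,\ |Y_e|\ge a_e-\delta\big)\le48c_0\,\pi(F)\,\omega(F-e).$$

*Proof.* Fix the other coordinates, with fused set $F-e$, and drop the subscript from $a_e$ and $\psi_e$. Restrict to a line $s_e=ru$, $Y_e=yu$, with $r,y$ signed. Up to a factor independent of $t_e$, the Gaussian density equals

$$\Gamma(r,y)=\exp\big(Ay+A'r-\tfrac12q_1y^2-q_2ry-\tfrac12q_3r^2\big).$$

Here $q_1=(Q\Sigma^{-1}Q)_{ee}\in[0,4\Delta]$, $q_2=(\Sigma^{-1}Q)_{ee}\in[0,2]$, and $q_3=(\Sigma^{-1})_{ee}\in[0,1]$. The real numbers $A,A'$ are unrestricted. Choose the sign of $u$ so that $A\ge0$.

For $a-\delta\le|y|\le a$, we have $q_1(a^2-y^2)/2\le1$. Hence $\Gamma(0,y)\le3\Gamma(0,a)\exp(-A(a-|y|))$, and

$$\int_{a-\delta\le|y|\le a}\Gamma(0,y)\,dy\le6\,\Gamma(0,a)\min\{1,1/A\}. \tag{16}$$

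For $0<r\le1$, the bound $\psi(r)^2-a^2\le2b\beta r$ gives

$$\frac{\Gamma(r,\psi(r))}{\Gamma(0,a)}\ge\exp\big((A'-c_0)r\big),\qquad\frac{\Gamma(-r,-\psi(r))}{\Gamma(0,a)}\ge\exp\big(-2Ab-(A'+c_0)r\big).$$

If $-A'\ge4Ab+c_0$, the second ratio is at least one on $[1/2,1]$. Otherwise the first is at least $\exp(-(4Ab+2c_0)r)$. In both cases,

$$\int_0^1\big[\Gamma(r,\psi(r))+\Gamma(-r,-\psi(r))\big]\,dr\ge\frac{\Gamma(0,a)}{8Ab+4c_0}. \tag{17}$$

The integral in (16) is therefore at most $6(8b+4c_0)\le48c_0$ times the integral in (17).

In polar coordinates, the fused density has the additional factor $|y|^{d-1}\mathcal J_{\rm fus}$ and the unfused density has the factor $j$. By (14), the first is at most $1/n_1+1/n_2=\pi(F)/\pi(F-e)$ times the second. Integrate over lines and over the other coordinates. □

**Lemma 3** (Deletion inequality)**.** *Put $D=288c_0\hat b/\delta$. For every forest $F$ and every path $\gamma\subseteq F$ with $L$ edges,*

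$$\omega(F)\le D\sum_{e\in\gamma}\omega(F-e). \tag{18}$$

*Proof.* Write $L=2l-1$ and fix a unit vector $u$. Let $\theta$ be the flow along $\gamma$ that carries $\min\{i,2l-i\}u/l$ on its $i$th edge. Then $\|K^\top\theta\|^2=2/l$. The matrices $\Sigma$ and $Q$ commute, and $\Sigma\succeq(\tau^2+1/(2\Delta))Q$. The definition of $L$ thus gives

$$\langle Q\theta,\Sigma^{-1}Q\theta\rangle\le2/b^2.$$

A line $x\mapsto t+x\theta$ meets the region with fused set $F$ in an interval. Its length is at most $2b$, because the middle edge carries a unit flow. On this interval, $\mathcal J$ is constant and $\Psi$ moves with velocity $Q\theta$. With $x$ measured from the midpoint, the density is the exponential of an affine function times a factor in $[1/3,1]$.

Consequently, the points within $\delta$ of an endpoint carry at least a fraction $\delta/(6\hat b)$ of the interval's mass. At each such point, some $e\in\gamma$ has $|Y_e|\ge a_e-\delta$. By Fubini's theorem,

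$$\mathbb P(\mathbf F=F)\le\frac{6\hat b}\delta\sum_{e\in\gamma}\mathbb P\big(\mathbf F=F,\ |Y_e|\ge a_e-\delta\big).$$

Lemma 2 completes the proof. □

### A.4 Counting Fused Paths

A *rooted forest* $f$ is a forest $F$ with one root in each tree. Every other node points to its parent. Give $f$ the weight $\omega(f)=\omega(F)$. Since $F$ has $\pi(F)$ rootings, these weights form a probability distribution. They do not change when a root is moved.

An *exploration* is a deterministic procedure that adaptively reads pointers and may reject. A *test* starts at a node determined by the previous readings and follows $L$ pointers. It rejects if one of the $L$ nodes to be read is a root or has already been read.

**Lemma 4** (Exploration bound)**.** *Let $p=1/(1+D\Delta)$. An exploration passes $N$ successive tests with probability at most $(1-p)^N$.*

*Proof.* Let $\mathcal E$ be the set of rooted forests consistent with the readings before a test, and let $\mathcal E'\subseteq\mathcal E$ contain those that pass it. For $f\in\mathcal E'$, apply (18) to the tested path. Deleting one of its edges turns a previously unread node into a root, which gives some $f'\in\mathcal E\setminus\mathcal E'$.

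In $f'$, this node is the root of the tree containing the test's starting node. Thus $f'$ arises in at most $\Delta$ ways. It follows that $\omega(\mathcal E')\le D\Delta\,\omega(\mathcal E\setminus\mathcal E')$, or $\omega(\mathcal E')\le(1-p)\omega(\mathcal E)$. Iterate over the tests. □

Fix $v$, and number the neighbors of each node. A *path system* is a sequence of node-disjoint directed paths $\gamma_1,\dots,\gamma_J$, possibly of length zero. The first starts at $v$, and each later path starts at a neighbor of a node on an earlier path. Number the nodes consecutively along the sequence. A *type* specifies the lengths $\ell_1,\dots,\ell_J$ and, for each later path, a pair (earlier node number, neighbor number) that gives its start.

**Lemma 5** (Path systems)**.** *Put $\kappa=p/L$ and $c_1=8DL\Delta N_L$. For each type, the expected number of path systems of that type whose paths lie in $\mathbf F$ is at most*

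$$\prod_{j=1}^Jc_1(\ell_j+1)\exp(-\kappa\ell_j).$$

*Proof.* The expectation is the sum of $\omega(f)$ over pairs consisting of a rooted forest $f$ and such a system in $f$. We modify the paths one at a time.

On a path $x_0,\dots,x_\ell$, all pointers lead toward a unique node $x_{i_0}$. If $\ell<i_0+L$, set $i_1=\ell$ and make no change. Otherwise apply (18) to $x_{i_0},\dots,x_{i_0+L}$. Each term deletes an edge $x_{i_1}x_{i_1+1}$ with $i_0\le i_1<i_0+L$. Move the root of the detached tree to $x_\ell$. This changes only the pointers of $x_{i_1+1},\dots,x_\ell$, so the other paths are unaffected.

Record $i_0$, $i_1$, the position of $x_{i_1}$ in a fixed list of $\mathcal B_L(x_{i_0})$, and, if $i_1<\ell$, the neighbor number of $x_{i_1+1}$ at $x_{i_1}$. There are at most $(\ell+1)LN_L\Delta$ records for this path. After all paths have been treated,

$$\omega(f)\le D^J\sum\omega(f'),$$

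where the sum is over the choices of deleted edges.

The type, the records, and $f'$ determine the system and $f$. To recover a path, follow $i_0$ pointers from its start. Then follow $i_1-i_0$ pointers from $x_{i_1}$. If $i_1<\ell$, finally follow $\ell-i_1-1$ pointers from $x_{i_1+1}$. No node is read twice.

For fixed records, this decoding is an exploration, which rejects whenever an instruction cannot be carried out. Since $i_1+1-i_0\le L$, the first and last runs on a path contain at least $\ell/L-3$ disjoint tests. By Lemma 4, the forests $f'$ that occur have total weight at most

$$\prod_j(1-p)^{\ell_j/L-3}\le\prod_j8\exp(-\kappa\ell_j).$$

Sum over the records. □

### A.5 Proof of the Cluster Bound

We must also control small nonzero residuals. Define

$$x=\frac{\kappa^3}{512\Delta c_1},\quad\vartheta=\frac{x^2}4,\quad\Theta^2=\frac{64d\Delta^2}\vartheta,\quad\rho_0=\frac1{\Theta(1+2\Delta\beta)},\quad\rho_1=\frac{x\rho_0}{5(1+2\beta)}.$$

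These numbers and their reciprocals are all $\mathrm{poly}(\chi)$. Let $X=\Sigma^{-1}(h-\mathbb Eh)$. Call $e$ *wild* if $|X_f|>\Theta$ for some edge $f$ sharing an endpoint with $e$, including $e$ itself. Call $e$ *near* if it is not wild and $0<|s_e|\le\rho_1$.

**Lemma 6** (Near edges)**.** *If $A\subseteq E$ is disjoint from a forest $F$, then*

$$\mathbb P(\mathbf F=F,\ \text{all edges of $A$ are near})\le x^{|A|}\,\mathbb P(\mathbf F=F).$$

*Proof.* On this event, multiply the radius in (12) by $\rho_0/\rho_1$ for every $e\in A$. The fused set is unchanged. Each affected residual moves by at most $\rho_0$, and its force moves by at most $\beta\rho_0$. Hence $\Psi$ changes by a field $z$ supported on the edges touching $A$, with

$$\sum_f|z_f|\le|A|/\Theta,\qquad\|z\|^2\le|A|/\Theta^2.$$

Thus $\log q$ decreases by at most $\langle X,z\rangle+\|z\|^2/2\le3|A|/2$. Applying (13) one edge at a time, the Jacobian factor in polar coordinates decreases by at most a factor $(1+2\beta)^{|A|}$. The map is injective and expands the measure of the radii by $(\rho_0/\rho_1)^{|A|}$. The event therefore has probability at most $(5(1+2\beta)\rho_1/\rho_0)^{|A|}\,\mathbb P(\mathbf F=F)$. □

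*Proof of Theorem 1.* Root every subtree $\mathcal S\ni v$ of $G$ at $v$. Let $|\mathcal S|$ be its number of nodes, $\mathrm{lf}(\mathcal S)$ its number of childless nodes, and $\nu(\mathcal S)$ its number of edges that are neither fused nor near. Define

$$W=\sum_{\mathcal S\ni v}(1+x)^{|\mathcal S|}\,x^{\mathrm{lf}(\mathcal S)+\nu(\mathcal S)}.$$

**Step 1: $\mathbb EW\le1$.** Let $\nu_0(\mathcal S)$ count the unfused edges of $\mathcal S$. Expanding the product below and applying Lemma 6 gives

$$\mathbb E\big[x^{\nu(\mathcal S)}\mid\mathbf F\big]\le\mathbb E\Big[\prod_{e\in\mathcal S\setminus\mathbf F}(x+\mathbf 1_{e\text{ near}})\Bigm|\mathbf F\Big]\le(2x)^{\nu_0(\mathcal S)}.$$

Join each node of $\mathcal S$ to its first child across a fused edge, if it has one. This partitions the nodes into $J$ fused paths. The last node of a path is childless or has a child across an unfused edge, so $J\le\mathrm{lf}(\mathcal S)+\nu_0(\mathcal S)$.

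List the path starting at $v$ first. Then repeatedly append the path whose attachment pair to the listed nodes is lexicographically smallest. These pairs increase. With $\bar\ell=\sum_j(\ell_j+1)=|\mathcal S|$, the type is therefore determined by the lengths and a $(J-1)$-element subset of $\{1,\dots,\bar\ell\}\times\{1,\dots,\Delta\}$. The type and the system determine $\mathcal S$. By Lemma 5,

$$\mathbb EW\le\sum_{J\ge1}\ \sum_{\ell_1,\dots,\ell_J\ge0}(1+x)^{\bar\ell}(2x)^J\binom{\Delta\bar\ell}{J-1}\prod_jc_1(\ell_j+1)\mathrm e^{-\kappa\ell_j}.$$

We use the three estimates

$$(1+x)^{\bar\ell}\le\mathrm e^{\kappa\bar\ell/4},\qquad\binom{\Delta\bar\ell}{J-1}\le\Big(\frac{4\Delta}\kappa\Big)^J\mathrm e^{\kappa\bar\ell/4},\qquad\sum_{\ell\ge0}(\ell+1)\mathrm e^{\kappa(\ell+1)/2-\kappa\ell}\le\frac{32}{\kappa^2}.$$

The second follows from $\binom Nj\le y^{-j}(1+y)^N$ with $y=\kappa/(4\Delta)$. Hence

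$$\mathbb EW\le\sum_{J\ge1}\big(256x\Delta c_1/\kappa^3\big)^J=1.$$

**Step 2: large trees have large $\nu$.** Let $\mathcal T\ni v$ be a subtree with $k'$ edges. Expand $(1+x)^{k'}$ over subsets of its nodes other than $v$. A nonempty subset spans, together with $v$, a subtree whose childless nodes all belong to the subset. Therefore

$$(1+x)^{k'}\le1+\sum_{v\in\mathcal S\subseteq\mathcal T}x^{\mathrm{lf}(\mathcal S)}(1+x)^{|\mathcal S|}.$$

Multiplying by $x^{\nu(\mathcal T)}$ gives $(1+x)^{k'}x^{\nu(\mathcal T)}\le1+W$. If $\nu(\mathcal T)\le\vartheta k'$, the left side is at least $\exp(xk'/2-\vartheta k'/x)=\exp(xk'/4)$. By Markov's inequality, such a tree with $k'\ge k$ exists with probability at most $2\exp(-xk/4)$.

**Step 3: wild edges are rare.** At most $2\Delta k'$ edges touch a fixed tree with $k'$ edges. Let $\mathcal X$ be the sum of $|X_f|^2$ over them. Since $X$ is centered Gaussian with covariance at most $I$, we have $\mathbb E\exp(\mathcal X/4)\le2^{d\Delta k'}$.

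If at least $\vartheta k'/2$ tree edges are wild, then $\mathcal X\ge\Theta^2\vartheta k'/(4\Delta)=16d\Delta k'$. Encoding by depth-first walks shows that at most $\Delta^{2k'}$ trees with $k'$ edges contain $v$. The probability that some tree with $k'\ge k$ has this many wild edges is at most

$$\sum_{k'\ge k}\big(\Delta^22^{d\Delta}\mathrm e^{-4d\Delta}\big)^{k'}\le\sum_{k'\ge k}\mathrm e^{-2k'}\le\mathrm e^{-k}.$$

An edge counted by $\nu$ is wild or has $|s_e|>\rho_1$. Outside the two exceptional events, every tree containing $v$ with $k'\ge k$ edges thus has at least $\vartheta k'/2$ edges with $|s_e|>\rho_1$. Take $\xi=\max\{4/x,\,2/\vartheta,\,1/\rho_1\}$ and undo the scaling. □

### A.6 Proof of the Influence Bound

From now on, put $\rho=\sigma/\xi$, $\lambda=\beta+4b/\rho$, and $\eta=1/(4+8\Delta\lambda)$. Then $1/\eta=\mathrm{poly}(\chi)$.

*Proof of Theorem 2.* Work on the event (7) with $k=r$. Let $\mathsf d_i$ be the least number of loose edges on a path from $v$ to $i$. Then $\mathsf d_i\ge r/\xi$ outside $\mathcal B_{r-1}(v)$. Across an edge, $\mathsf d$ changes by at most one, and it changes only if the edge is loose.

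Put $u=\widetilde U-U^\star$ and $y=\widetilde Y-Y$ on the common ball. We have $|u_i|\le2\Delta b$ on $\mathcal B_r(v)$ and $u=-K^\top y$ on $\mathcal B_{r-1}(v)$. Every edge $e=(i,j)$ of the ball satisfies $\langle y_e,u_i-u_j\rangle\ge0$. By (11), a loose edge also satisfies $|y_e|\le\lambda|u_i-u_j|$.

Let $\phi_i=\exp(-\eta\mathsf d_i)$ and $\bar\phi_i=(\phi_i-\mathrm e^{-\eta r/\xi})_+$. The latter vanishes outside $\mathcal B_{r-1}(v)$. Orient each edge so that $\bar\phi_i\ge\bar\phi_j$, and note that $\bar\phi_i-\bar\phi_j\le2\eta\min\{\phi_i,\phi_j\}$. With all sums taken in $\mathcal B_r(v)$,

$$\begin{aligned}\sum_i\bar\phi_i|u_i|^2&=-\sum_e\big\langle y_e,\ \bar\phi_j(u_i-u_j)+(\bar\phi_i-\bar\phi_j)u_i\big\rangle\\&\le\lambda\sum_{e\text{ loose}}(\bar\phi_i-\bar\phi_j)\,|u_i-u_j|\,|u_i|\\&\le4\eta\lambda\Delta\sum_i\phi_i|u_i|^2\le\tfrac12\sum_i\phi_i|u_i|^2.\end{aligned}$$

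Since $\bar\phi_i\ge\phi_i-\mathrm e^{-\eta r/\xi}$ and $\phi_v=1$, we obtain

$$|u_v|^2\le2\mathrm e^{-\eta r/\xi}(2\Delta b)^2|\mathcal B_r(v)|.$$

This proves (8) with $\xi_1=2\xi/\eta$.

For $d=1$, define $z_i=2\Delta b\exp(\eta(\mathsf d_i-r/\xi))$ and $A=\{i\in\mathcal B_r(v):u_i>z_i\}$. Then $A\subseteq\mathcal B_{r-1}(v)$. On an edge $e=(i,j)$ oriented out of $A$, we have $u_i-u_j>z_i-z_j$. If $e$ is not loose, then $z_i=z_j$ and $y_e\ge0$. If it is loose, then $-y_e\le\lambda(z_j-z_i)_+\le2\eta\lambda z_i$.

Summing $u=-K^\top y$ over $A$ gives

$$\sum_{i\in A}u_i\le2\eta\lambda\Delta\sum_{i\in A}z_i\le\sum_{i\in A}z_i,$$

so $A$ is empty. The same argument applies to $-u$. Hence $|u_v|\le2\Delta b\,\mathrm e^{-\eta r/\xi}$. □

### A.7 Proof of the Finite-Computation Bound

*Proof of Theorem 3.* **An exact step contracts.** Convexity and integration of (11) along segments give

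$$\Phi(U')\le\mathcal M_U(U')\le\Phi(U')+\tfrac\Lambda2\|U'-U\|^2.$$

The model is $(1+\Lambda)$-strongly convex. Its minimizer $U^+$ therefore satisfies

$$\Phi(U^\star)+\tfrac{1+\Lambda}2\|U^+-U^\star\|^2\le\mathcal M_U(U^\star)\le\Phi(U^\star)+\tfrac\Lambda2\|U-U^\star\|^2.$$

Since $\eta=1/(4(1+\Lambda))$, this yields

$$\|U^+-U^\star\|\le(1-2\eta)\|U-U^\star\|. \tag{19}$$

**Component solves.** On a component $\mathcal C$ of $(V,A)$, the model equals, up to a constant,

$$\tfrac{1+\Lambda}2\|U'-Z'\|^2+\sum_{e\in A(\mathcal C)}\varphi_e\big((KU')_e-\mu_e\big),$$

where $Z'$ is computed in one round. Each row of the minimizer is within $\Delta b$ of the corresponding row of $Z'$.

Flooding with lists truncated at $k+1$ nodes identifies and gathers the small components in $O(k)$ rounds. The ellipsoid method and strong convexity give distance $\varepsilon'b$ in a number of operations polynomial in $k$, $\chi$, and $\log(1/\varepsilon')$.

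On a large component, the dual objective and associated primal point are

$$\mathcal D(Y)=\frac{\|K^\top Y\|^2}{2(1+\Lambda)}-\langle Y,KZ'-M\rangle+\sum_e\varphi_e^*(Y_e),\qquad U'(Y)=Z'-\frac{K^\top Y}{1+\Lambda}.$$

We use Theorem 3.1 of Beck and Teboulle (2009). If the smooth part of a convex objective has an $\ell$-Lipschitz gradient, then $T$ proximal-gradient steps of size $1/\ell$ have objective error at most $\ell\|Y^0-Y^{\rm opt}\|^2/(2T)$.

Here $\ell=2\Delta$, $Y^0=0$, and $\|Y^{\rm opt}\|^2\le b^2\Delta|\mathcal C|/2$. Each step takes $O(1)$ rounds. Expanding the quadratic at the optimum gives $\mathcal D(Y)-\min\mathcal D\ge\frac12\|U'(Y)-U^+|_{\mathcal C}\|^2$. The squared error on $\mathcal C$ is thus at most

$$\Delta^2b^2|\mathcal C|/T. \tag{20}$$

**Large components are controlled by the current error.** Let $n_{\rm bad}$ count the nodes at which (7) fails. This number does not depend on the iterate, and $\mathbb En_{\rm bad}\le3n\mathrm e^{-k/\xi}$.

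Suppose a large component contains a node satisfying (7). Its spanning tree then has at least $|\mathcal C|/(2\xi)$ loose edges. These edges lie in $A$, so each has $|(K(U-U^\star))_e|\ge\rho/2$. Consequently,

$$\sum_{\mathcal C\text{ large}}|\mathcal C|\le n_{\rm bad}+16\xi\Delta\rho^{-2}\|U-U^\star\|^2. \tag{21}$$

Take $T=\lceil16\xi\Delta^3b^2/(\rho\eta)^2\rceil=\mathrm{poly}(\chi)$. Equations (19)–(21) give

$$\|U^{j+1}-U^\star\|\le(1-\eta)\|U^j-U^\star\|+b\big(\varepsilon'\sqrt n+\Delta\sqrt{n_{\rm bad}}\big).$$

Initially $\|U^0-U^\star\|\le\Delta b\sqrt n$. Iterating and taking root mean squares yields

$$\frac{(\mathbb E\|U^j-U^\star\|^2)^{1/2}}{b\sqrt n}\le\Delta\mathrm e^{-\eta j}+\frac{\varepsilon'}\eta+\frac{\sqrt3\,\Delta}\eta\,\mathrm e^{-k/(2\xi)}.$$

Choose $\varepsilon'=\eta\varepsilon/3$, and choose $j,k=\mathrm{poly}(\chi)\log(1/\varepsilon)$ so that the other two terms are at most $\varepsilon/3$. The computation uses $O(j(k+T))$ rounds and the stated number of operations. □

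### A.8 Proof of the Integrable Lower Bound

There are an absolute constant $h_0\in(0,1]$ and arbitrarily large 3-regular graphs $G_0$, on $N$ nodes, with two properties (Hoory et al., 2006). The Laplacian gap is at least $h_0$, and $|\partial A|\ge h_0|A|$ whenever $|A|\le N/2$. Put $\epsilon_0=h_0/30$ and $\epsilon_1=\min\{\epsilon_0,9^{-d}/2\}$.

**Lemma 7** (A majority value on an expander)**.** *Suppose $\|Z'\|\le A_0\sqrt N$ and $w>12A_0/(h_0\epsilon_1)$. The zero-target TV output on $G_0$, with anchor $Z'$, weight $w$, and $\alpha=1$, takes a single value on at least $(1-\epsilon_0)N$ nodes.*

*Proof.* Call the output $U$. Comparison with the zero field gives $\|Z'-U\|\le\|Z'\|$. Take a smallest closed ball containing at least $(1-\epsilon_0)N$ of the $U_i$. Let $c$ be its center, and suppose that its radius $\varrho$ is positive.

Let $\phi_i$ be the projection of $U_i-c$ onto the ball of radius $3\varrho$ about zero. By (2),

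$$\sum_{e=(i,j)}\langle Y_e,\phi_i-\phi_j\rangle=\langle Z'-U,\phi\rangle\le3\varrho A_0N. \tag{22}$$

Every term is nonnegative, because projection is monotone. If one endpoint value is within $2\varrho$ of $c$, the term is at least $w\min\{|U_i-U_j|,\varrho\}$. Indeed, the projection is the identity along an initial piece of the segment of that length.

Cover the ball by at most $9^d$ balls of radius $\varrho/4$ centered in it. One of them, with center $z$, contains at least $9^{-d}N/2$ values. By minimality, more than $\epsilon_0N$ values are farther than $\varrho/2$ from $z$.

Put $f_i=\min\{|U_i-z|,\varrho/2\}$. If $f_i\ne f_j$, one endpoint value is within $2\varrho$ of $c$. Hence (22) gives $w\sum_e|f_i-f_j|\le3\varrho A_0N$. Every level of $f$ in $(\varrho/4,\varrho/2)$ has at least $\epsilon_1N$ nodes on each side. Expansion and integration over levels give $\sum_e|f_i-f_j|\ge h_0\epsilon_1N\varrho/4$. This contradicts the choice of $w$. □

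*Proof of Theorem 4.* **Construction.** Arrange $4r$ copies of $G_0$ in a row, so that $n=4rN$. Join corresponding nodes of consecutive copies by *rungs* of weight one. Give the other edges weight $w=13A_0/(h_0\epsilon_1)$, where $A_0=3+2\sqrt{d/h_0}$.

Fix a vector $z$ with $|z|=1/(16r)$. Let $\bar Z^0=0$. Let $\bar Z^1$ equal $z$ on the first $2r$ copies and zero elsewhere, and let $\bar Z^2$ equal $z$ everywhere. Use the same noise in all three instances.

We have $M=KB$ with $B=\sigma(K^\top K)^\dagger K^\top\zeta$. By (3), the outputs are $B+P_0(\bar Z^i+\Omega)$, where $\Omega=\tau\zeta'-B$. This field is centered Gaussian with covariance $\tau^2I+\sigma^2(K^\top K)^\dagger$.

**Concentration.** Keep $r,d$ fixed and let $N\to\infty$. On fields that are constant on each copy, $K^\top K$ acts as the Laplacian of a path with $4r$ nodes. On their orthogonal complement, it is at least $h_0I$. The covariance of $\Omega$ therefore has operator norm $O(1)$, and on each copy

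$$\mathbb E\|\Omega|_{\rm copy}\|^2\le2dN/h_0+O(1).$$

By the Gaussian Poincaré inequality, every real 1-Lipschitz function of $\Omega$ has variance $O(1)$.

Let $\mathcal F_j(Z)$ be the sum of the rows of $Z-P_0(Z)$ over the first $j$ copies. By (2), it is the total force on the rungs from copy $j$ to copy $j+1$. It is odd in $Z$. It is also $\sqrt n$-Lipschitz, because $I-P_0$ is nonexpansive. Thus $\mathcal F_j(\Omega)$ has mean zero and second moment $O(N)$.

For large $N$, Chebyshev's inequality shows that, with probability at least $0.9$, all copies and all $j$ satisfy

$$\|\Omega|_{\rm copy}\|\le2\sqrt{dN/h_0},\qquad|\mathcal F_j(\Omega)|\le N/4.$$

Work on this event. For each $i$, the Lipschitz bound gives

$$|\mathcal F_j(\bar Z^i+\Omega)|\le N/4+n|z|=N/2. \tag{23}$$

**A common majority value.** On one copy, $P_0(\bar Z^i+\Omega)$ solves the TV problem on $G_0$ with the rung forces subtracted from the anchor. This modified anchor has norm at most $A_0\sqrt N$, so Lemma 7 supplies a majority value.

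If consecutive copies had different majority values, at least $0.8N$ rungs would carry the same unit force. The total force would have norm at least $0.6N$, contrary to (23). Instance $i$ therefore has one majority value $c^i$ for all copies.

In each copy, at most $3\epsilon_0N=h_0N/10$ edges leave the majority set. By expansion, its components of size at most $N/2$ contain at most $N/10$ nodes in total. One component thus has at least $0.8N$ nodes. These components in consecutive copies are joined by a fused rung, which proves (a).

**Local rules.** Adding a constant to all anchors adds it to all outputs, so $c^2=c^0+z$. Run the rule with the same internal randomness on all three instances.

On the last $r$ copies, it returns the same values in instances 0 and 1. At no fewer than $0.8rN=n/5$ of these nodes, the exact outputs differ by $c^1-c^0$. The corresponding statement holds for instances 1 and 2 on the first $r$ copies. The errors, summed over all nodes and all three instances, are therefore at least

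$$\frac n5\big(|c^1-c^0|+|c^2-c^1|\big)\ge\frac{n|z|}5=\frac n{80r}.$$

Taking expectations, one instance has mean error at least $0.9/(240r)\ge1/(300r)$. □

## B RELATED WORK

### B.1 Locality in Optimization

Rebeschini and Tatikonda (2015) prove exponential decay on expanders for flows with smooth, strongly convex costs. They list more general settings and cold-start computation as open directions. Shin et al. (2021) prove exponential decay near a reference solution under second-order sufficiency and linear independence of active constraints. Their size-independent rates require uniform versions of these conditions. Theorem 1 derives the nondegeneracy needed here from the noise, and Theorem 2 permits outside changes of any size.

### B.2 Random Instances

Gamarnik et al. (2009) establish correlation decay for decision networks with uniform or Gaussian rewards under weak interactions. Locality is also known for particular combinatorial models, including monomer-dimer ground states on random trees (Kang and Liu, 2026). Our noise model follows the smoothed analysis of Spielman and Teng (2004). In that framework, Brunsch et al. (2012) obtain iteration bounds polynomial in the graph size for belief propagation on flows and matchings.

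For scalar TV with zero targets, level sets solve minimum-cut problems (Chambolle and Darbon, 2009). With Gaussian anchors, they are ground states of the random-field Ising model. That model has exponential decay in two dimensions (Ding and Xia, 2021) but long-range order at weak disorder in three (Imbrie, 1985). Theorem 1 shows that fused clusters under target noise have no such transition, in any lattice dimension.

### B.3 Algorithms for Graph Total Variation

Scalar convex flow problems with suitable barriers admit almost-linear-time global algorithms (Chen et al., 2022). For grouped Euclidean penalties, Chin et al. (2011) obtain running times polynomial in $1/\varepsilon$. Kyng and Zhang (2017) show that the linear systems arising in interior-point methods for isotropic TV are as hard as general linear systems. We know of no earlier bound that combines polylogarithmic depth, nearly linear work, and high accuracy for the perturbed vector-valued problem on arbitrary bounded-degree graphs.

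### B.4 Sources of the Techniques

The layer, the translation identity, and the cycle-removal comparison come from Anonymous (2027). Changing variables through optimality conditions is used in objective perturbation (Chaudhuri et al., 2011) and estimator augmentation (Zhou, 2014). The root-counting factor is familiar from the matrix-forest theorem (Chebotarev and Shamis, 1997). The passage from paths to cluster sizes adapts the tree-graph idea of Aizenman and Newman (1984), and Appendix A.6 uses exponential weights in the manner of Combes and Thomas (1973).

## C LIMITATIONS

**Dependence on the noise.** On graphs of exponential growth without anchor noise, $N_L$ can be exponential in $(b/\sigma)^2$. We do not prove polynomial dependence in that case. The exponents in $\mathrm{poly}(\chi)$ are not optimized and do not give useful numerical bounds at practical depths.

**Scope.** The upper bounds concern the perturbed layer, with Gaussian noise and Assumption 1. They do not show that noiseless learned targets are sufficiently generic. Theorem 3 concerns the solver of Section 2.3, and we claim no such rate for LEGO's fixed-step primal-dual recurrence. Theorem 4 constructs hard integrable instances and does not assert that every integrable instance is hard.
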